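\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{Necessary and Sufficient Conditions for Flat or Developable Decision Boundaries of DNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The curvature of a decision boundary bears on the robustness of a classifier, so it is useful to know when it vanishes. Liu and Shen gave sufficient conditions on the weights of a deep neural network (DNN) for its decision boundary to be flat or developable. In this paper, we give necessary and sufficient conditions for sigmoid, tanh and softplus networks of any depth, width and input dimension, with no genericity assumption. First, we prove that every developable piece of a decision boundary is part of a cylinder, and that a decision boundary containing an arc of an algebraic curve contains the affine hull of that arc. Based on Ax's theorem on the transcendence of exponentials, we then characterize the cylinders that occur. Under an explicit non-cancellation condition, the number of identically vanishing principal curvatures equals the input dimension minus the rank of the first weight matrix. Finally, we show that a smooth decision boundary never has nonzero constant curvature, which settles for these activations a problem raised by Liu and Shen.
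\end{abstract}

\section{Introduction}

Deep networks can approximate almost any decision region, but much less is known about the shapes they produce exactly. The simplest shapes are the flat boundaries, which are hyperplanes, and the developable boundaries, which have a zero principal curvature at every point. They are also of practical interest, since small curvature is associated with robustness against adversarial attacks \cite{Moosavi}. Two questions arise. Which developable hypersurfaces can a network produce? And which network parameters produce them?

Liu and Shen \cite[Theorems 4.1--4.3]{LiuShen} gave a partial answer to the second question. Their theorem for deep networks supposes that every path from a certain first-layer neuron to the output contains a zero weight. If the weight vectors of the other first-layer neurons are proportional, then the decision boundary is flat. If these vectors all vanish in some coordinate, then it is straight along that coordinate axis. Both conditions work by making the output independent of some input direction, and they are not necessary. The network $\tanh x_1+\tanh x_2$ depends on every direction, yet its decision boundary is a line.

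This paper answers both questions for the three activation functions named in \cite{LiuShen}: sigmoid, tanh and softplus. A developable hypersurface is swept out by segments, so we study how the neurons of a network can cancel along a segment, and more generally along an algebraic curve.

Our contributions are the following.
\begin{itemize}
\item We prove that a piece of a decision boundary with $k$ zero principal curvatures at every point is straight along $k$ fixed independent directions (Theorem \ref{thm:cyl}). Nothing is assumed about the weights, and the piece may be arbitrarily small.
\item We give necessary and sufficient conditions for a piece to be flat or developable, for all values of the parameters (Theorems \ref{thm:tanh} and \ref{thm:soft}). The conditions of \cite{LiuShen} are a special case. Outside an explicit null set of weights, the criterion reduces to the rank of the first layer (Theorem \ref{thm:rank}).
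\item We prove that hyperplanes are the only algebraic hypersurfaces that occur in decision boundaries, and we rule out nonzero constant curvature (Theorem \ref{thm:const}).
\end{itemize}

Section \ref{sec:related} reviews earlier work, and section \ref{sec:prelim} fixes notation and states the known results that we use. Section \ref{sec:shape} describes the shape of developable decision boundaries. The conditions on network parameters are in section \ref{sec:cond}, and constant curvature is treated in section \ref{sec:const}. All proofs are collected in section \ref{sec:proofs}, after which we conclude.

\subsection{Related work}\label{sec:related}
The closest work is \cite{LiuShen}, whose sufficient conditions hold for all twice differentiable, strictly increasing activations, and which lists constant curvature as future work. \cite{Seo} studies the graphs, rather than the level sets, of one-hidden-layer networks with two inputs and pairwise non-parallel weight vectors. It shows that zero Gaussian curvature over the whole plane forces an analytic activation to be a polynomial when there are at least two neurons, and it gives local classifications for three neurons and for cones. \cite{HartmanNirenberg} proves that complete hypersurfaces of zero sectional curvature are cylinders. In comparison, our cylinder theorem needs no completeness and only one zero principal curvature, and in that generality it is false for arbitrary hypersurfaces. \cite{LezeauLotz,Gharesifard} bound the fibres of the Gauss map of decision boundaries and the Betti numbers of decision regions.

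\cite{Sussmann} proves the linear independence of shallow tanh neurons, which we use. \cite{Fefferman} shows that generic deep tanh networks are determined by their output, and \cite{VlacicBolcskei} determines all tanh networks whose output is identically zero. For straight lines, our Lemma \ref{lem:indep} is essentially the latter result, and part a) of Theorem \ref{thm:tanh} can also be derived from it. The patterns of subsection \ref{sec:tanh} are the synchrony and anti-synchrony subspaces of coupled cell networks \cite{AguiarDias,NijholtSiebenSwift}, where invariance under the weight matrix plays a similar role.

Our main tool is the theorem of \cite{Ax}, which \cite{MarcotteBruna} has applied to attention networks. Lemma \ref{lem:tower} is a version of the structure theorem of \cite{Risch}. Theorem \ref{thm:arc} is modelled on the Ax--Lindemann theorems of Diophantine geometry, and its use of o-minimality to pass from countable to finite comes from the same literature \cite{PilaZannier,Pila}.

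\section{Preliminaries}\label{sec:prelim}

\subsection{Fully-connected feed-forward networks}
A network has input $x\in\R^d$ with $d\ge2$, and $L\ge1$ hidden layers of widths $d_1,\dots,d_L$. It computes
\begin{equation}\label{eq:net}
z^1=W^1x+b^1,\qquad y^l=\sigma(z^l),\qquad z^{l+1}=W^{l+1}y^l+b^{l+1}\qquad(1\le l\le L),
\end{equation}
where $\sigma$ acts on each coordinate, $W^{L+1}=a^T$ and $b^{L+1}=c$. The output is $f=z^{L+1}$ and the decision boundary is $B=\{x\in\R^d: f(x)=0\}$. We write $w_i^T$ for the $i$th row of $W^1$, and $n=d_1+\dots+d_L$.

Unless stated otherwise, $\sigma$ is $\tanh t$, the sigmoid $1/(1+e^{-t})$, or the softplus $\log(1+e^t)$. Thus $f$ is real analytic. The scaled softplus $\alpha^{-1}\log(1+e^{\alpha t})$ reduces to the last case on multiplying $W^1$ and all biases by $\alpha$.

The sigmoid equals $\frac12+\frac12\tanh\frac t2$. Hence a sigmoid network has the same decision boundary as a tanh network with weights $W^1/2$ and $W^l/4$ ($l\ge2$), whose pre-activations are $z^l/2$. None of our statements is affected by these factors, so the proofs treat only tanh and softplus.

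\subsection{Differential geometry of hypersurfaces}
A \emph{piece} of $B$ is a connected real analytic embedded hypersurface $M\subset B$. Whenever we speak of pieces, we assume $f\not\equiv0$. Every connected open subset of $\{f=0,\ \nabla f\ne0\}$ is a piece. We often use the following form of the identity theorem: a common zero set of analytic functions on $\R^d$ either contains $M$, or meets $M$ in a closed nowhere dense subset of $M$.

Let $N_x\subset T_xM$ be the kernel of the shape operator at $x$. Its dimension is the number of zero principal curvatures. We put
\[
\nu(M)=\min_{x\in M}\dim N_x,\qquad V_M=\{v\in\R^d: M+\R v\subset B\}.
\]
The piece is \emph{flat} if $\nu(M)=d-1$. It is \emph{developable} if $\nu(M)\ge1$, which for $d=3$ means zero Gaussian curvature. The set $V_M$ consists of the fixed directions along which $M$ is straight.

We have $V_M=\bigcap_{x\in M}T_xM$. Indeed, if $v\notin T_xM$ for some $x$, then $M+\R v$ has interior points and cannot lie in $B$. If $v$ is tangent everywhere, then its integral curves are segments in $M$, and $f$ vanishes on the lines that extend them. So $V_M$ is a linear subspace, and it contains $\ker W^1$. If $\mathbf n$ is a local unit normal and $v\in V_M$, then differentiating $\mathbf n\cdot v=0$ and using the symmetry of the shape operator gives $v\in N_x$. Hence
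\begin{equation}\label{eq:easy}
\dim V_M\le\nu(M).
\end{equation}

We use two classical facts.
\begin{itemize}
\item[(G1)] If $\dim N_x$ is constant near $p\in M$, then $M$ contains a neighbourhood of $p$ in $p+N_p$ \cite{ChernKuiper,DajczerTojeiro}.
\item[(G2)] A complete connected surface in $\R^3$ with nonzero constant Gaussian curvature is a sphere. This combines theorems of Bonnet, Liebmann and Hilbert \cite[Chapter 5]{DoCarmo}.
\end{itemize}

\subsection{Algebraic arcs and transcendence}
An \emph{algebraic arc} is a real analytic map $\gamma$ from an open interval to $\R^d$ whose coordinates are algebraic over $\R(t)$. Segments and small circular arcs are examples, and constant maps are allowed. We use three further known results.
\begin{itemize}
\item[(T1)] Let $g_1,\dots,g_m$, $m\ge1$, be real analytic functions on an interval, no nontrivial rational linear combination of which is constant. Then the field $\R(g_1,\dots,g_m,e^{g_1},\dots,e^{g_m})$ has transcendence degree at least $m+1$ over $\R$ \cite[Theorem 3]{Ax}.
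\item[(T2)] Let $\ell_1,\dots,\ell_m$ be nonconstant affine functions on $\R^r$ with $\ell_i\ne\pm\ell_j$ for $i\ne j$. Then $1,\tanh\ell_1,\dots,\tanh\ell_m$ are linearly independent \cite{Sussmann}.
\item[(T3)] The real field with the exponential function is o-minimal \cite{Wilkie}. In particular, every countable subset of $\R^m$ that is first-order definable in it, with real parameters, is finite.
\end{itemize}

\section{Shape of developable decision boundaries}\label{sec:shape}
This section contains the results that hold for all parameters and do not mention them. We begin with the algebraic curves that a decision boundary can contain.

\begin{thm}\label{thm:arc}
For sigmoid, tanh and softplus networks of any depth, the following hold.\\
a) If $B$ contains an algebraic arc, then $B$ contains the affine hull of that arc.\\
b) There is a finite set $\mathcal V$ of linear subspaces of $\R^d$, depending on $\sigma$ and the weights but not on the biases, such that every maximal affine subspace contained in $B$ is a translate of a member of $\mathcal V$.
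\end{thm}

By (G1), a dense open part of a developable piece is swept out by open parts of affine subspaces. On a general hypersurface these subspaces turn from point to point. The next theorem says that on a decision boundary they cannot.

\begin{thm}\label{thm:cyl}
For sigmoid, tanh and softplus networks of any depth, every piece $M$ of the decision boundary satisfies
\[
\dim V_M=\nu(M).
\]
Moreover, there is a closed nowhere dense set $\Sigma\subset M$ such that every algebraic arc in $B$ through a point $p\in M\setminus\Sigma$ lies in $p+V_M$.
\end{thm}

In 3D input space, the non-flat developable surfaces are built from cylinders, cones and tangent developables. Theorem \ref{thm:cyl} shows that only cylinders occur. It also shows that a piece swept out by lines or circles has $V_M\ne0$. So no piece is part of a helicoid, a catenoid or a torus.

\medskip
\textbf{Remark.} The theorem does not extend to all the activations allowed in \cite{LiuShen}. Take $\sigma(t)=t+t^3$. Then $\sigma(2t)-2\sigma(t)=6t^3$, and cubes of affine functions span the polynomials of degree at most three. So $f=x_1x_3+x_2x_3^2-x_4$ is a one-hidden-layer network. Its decision boundary $M$ is a complete graph of a classical kind, whose Hessian has rank $2$ everywhere, so $\nu(M)=1$. But the gradients $(x_3,\,x_3^2,\,x_1+2x_2x_3,\,-1)$ span $\R^4$, so $V_M=0$.

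\section{Necessary and sufficient conditions on network parameters}\label{sec:cond}
We now determine $V_M$, and hence $\nu(M)$, from the network. We treat one hidden layer first, then deep networks with arbitrary weights, and last the weights for which the answer is simplest.

\subsection{One-hidden-layer networks}

\begin{thm}\label{thm:shallow}
Let $L=1$, and suppose that all $a_i\ne0$ and that $(w_i,b^1_i)\ne\pm(w_j,b^1_j)$ for $i\ne j$. Then every piece $M$ either lies in a hyperplane $z^1_i=\pm z^1_j$ with $i\neq j$, or satisfies $\nu(M)=d-\rank W^1$. In particular, a non-flat piece is developable if and only if $\rank W^1<d$.
\end{thm}

Geometrically, a straight direction has two possible causes. Either the first layer collapses it, or two neurons agree up to sign on a hyperplane and cancellation takes place there, as in $\tanh x_1+\tanh x_2$.

\subsection{Deep sigmoid and tanh networks}\label{sec:tanh}
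In a deep network, neurons can agree on a curved hypersurface, and the cancellation may take place several layers later. The following notions record this.

A \emph{pattern} in $\R^m$ is a subspace $P$ spanned by vectors in $\{0,1,-1\}^m$ with pairwise disjoint supports. The zero subspace is allowed. Let $\pi_P$ be the projection that keeps the coordinates in these supports and sets the others to zero. A \emph{chain} is a sequence $P=(P^1,\dots,P^L)$ of patterns $P^l\subset\R^{d_l}$ such that
\begin{equation}\label{eq:chain}
W^{l+1}P^l\subset P^{l+1}\quad(1\le l\le L),\qquad\text{where }P^{L+1}=\{0\}.
\end{equation}
There are finitely many sequences of patterns, and for each of them \eqref{eq:chain} is a system of linear equations in the weights. For a chain $P$ we put
\begin{align*}
V_P&=\{v\in\R^d: W^1v\in P^1\},\\
S_P&=\{x\in B:\pi_{P^l}z^l(x)\in P^l\text{ for }1\le l\le L\}.
\end{align*}
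Thus $S_P$ is the part of $B$ on which the neurons tied together by the patterns have equal or opposite pre-activations, as prescribed by the signs.

\begin{thm}\label{thm:tanh}
Consider a sigmoid or tanh network with arbitrary weights and biases.\\
a) An affine subspace $p+V$ lies in $B$ if and only if some chain $P$ has $V\subset V_P$ and $p\in S_P$.\\
b) $B$ has a flat piece if and only if some chain $P$ has $\dim V_P=d-1$ and $S_P\ne\emptyset$.\\
c) A piece $M$ has at least $k$ zero principal curvatures at every point if and only if some chain $P$ has $\dim V_P\ge k$ and $M\subset S_P$. In particular, $B$ has a developable piece if and only if, for some chain $P$ with $V_P\ne0$, the set $S_P$ contains an analytic hypersurface.
\end{thm}

The conditions of \cite[Theorem 4.3]{LiuShen} give a chain of coordinate subspaces. Suppose that every path from the first-layer neuron $i$ to the output contains a zero weight. Let $P^l$ be spanned by the coordinate vectors of the neurons of layer $l$ that are reachable from $i$ through nonzero weights. This is a chain with $S_P=B$ and $V_P=\{v:w_j\cdot v=0\text{ for all }j\ne i\}$, and both conclusions of that theorem follow.

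Other chains give new developable boundaries. For example,
\[
f=\tanh(\tanh x_1+\tanh x_2+\tanh x_3-1)-\tanh(\tanh x_3)
\]
has $W^1=I$ and the chain $P^1=\R(0,0,1)^T$, $P^2=\R(1,1)^T$, with $S_P=B$. Its decision boundary is the curved cylinder $\tanh x_1+\tanh x_2=1$. The condition on $S_P$ cannot be dropped. The network $\tanh x_1+\tanh x_2+c$ has the chain $P^1=\R(1,-1)^T$ for every $c$, but $S_P$ is nonempty only for $c=0$.

\subsection{Deep softplus networks}
Softplus neurons can cancel in more ways. For example,
\begin{equation}\label{eq:softex}
f=2\sigma(\sigma(x_1))-\sigma\big(\sigma(x_1)+\sigma(x_2)+\log3\big)
\end{equation}
vanishes exactly when $(2+e^{x_1})^2=1+3(1+e^{x_1})(1+e^{x_2})$, that is, on the line $x_1-x_2=\log3$. No two neurons of the same layer agree up to sign along this line. Patterns must therefore be replaced by general rational relations.

Let $h(x)=(z^1,y^1,\dots,z^L,y^L)\in\R^{2n}$ be the state of the network. Write a general point of $\R^{2n}$ as $g=(\zeta^1,\eta^1,\dots,\zeta^L,\eta^L)$. We separate the activation from the weights by defining
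\begin{align*}
G&=\{g\in\R^{2n}:\eta^l=\sigma(\zeta^l)\text{ for all }l\},\\
\Lambda g&=(\zeta^1,\ \zeta^2-W^2\eta^1,\ \dots,\ \zeta^L-W^L\eta^{L-1},\ a^T\eta^L)\in\R^{n+1}.
\end{align*}
A subspace $U\subset\R^{2n}$ is \emph{rational} if it is spanned by rational vectors. For such a subspace we put
\[
V_U=\{v\in\R^d:(W^1v,0,\dots,0)\in\Lambda U\}.
\]
We let $S_U$ be the set of $x\in B$ such that $G\cap(h(x)+U)$ contains a smooth submanifold of dimension $\dim\Lambda U$ through $h(x)$. This is a condition on the local dimension of an algebraic set. In the coordinates $E_i=e^{\zeta_i}>0$, the intersection is given by finitely many equations $\prod_iE_i^{m_i}(1+E_i)^{m_i'}=\text{const}$ with integer exponents.

\begin{thm}\label{thm:soft}
For a softplus network with arbitrary weights and biases, statements a), b) and c) of Theorem \ref{thm:tanh} hold with rational subspaces $U\subset\R^{2n}$ in place of chains $P$, and with $V_U,S_U$ in place of $V_P,S_P$.
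\end{thm}

\subsection{Deep networks without cancellation}
We call the weights \emph{non-cancelling} if $W^{l+1}m\ne0$ for $1\le l\le L$ and every nonzero vector
\[
m\in\{0,1,-1\}^{d_l}\ \text{ (sigmoid, tanh)},\qquad m\in\Z^{d_l}\ \text{ (softplus)}.
\]
This excludes a finite union of proper linear subspaces of weights in the first case, and a countable union in the second. It places no restriction on $W^1$ or on the biases.

\begin{thm}\label{thm:rank}
Consider a sigmoid, tanh or softplus network of any depth with non-cancelling weights. Every algebraic arc in $B$ lies in a translate of $\ker W^1$, and every piece $M$ satisfies
\[
V_M=\ker W^1,\qquad\nu(M)=d-\rank W^1.
\]
Hence $M$ is flat if and only if $\rank W^1=1$, and developable if and only if $\rank W^1<d$.
\end{thm}

\textbf{Remark.} If in addition $\rank W^1=d$, then $B$ contains no segment at all. For softplus, integer vectors cannot be replaced by vectors with entries $0,\pm1$. The network \eqref{eq:softex} has $W^1=I$, an invertible $W^2$ and $a=(2,-1)^T$, and its decision boundary is flat.

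\section{Decision boundaries of constant curvature}\label{sec:const}
In this section, curvature means the curvature of a plane curve if $d=2$, Gaussian curvature if $d=3$, and sectional curvature if $d\ge4$.

\begin{thm}\label{thm:const}
Let $M$ be a piece of the decision boundary of a sigmoid, tanh or softplus network with arbitrary depth, weights and biases.\\
a) If a nonzero polynomial vanishes on $M$, then $M$ is flat.\\
b) Suppose that $M$ has constant curvature. If $d=3$, suppose also that $M$ is a closed subset of $\R^3$. Then the curvature is zero and $\dim V_M\ge d-2$.
\end{thm}

The extra hypothesis for $d=3$ holds when $M$ is a whole connected component of a smooth decision boundary. So the only smooth decision boundaries of constant curvature consist of lines for $d=2$, and of cylinders over plane curves for $d\ge3$. In particular, the sphere-like boundary obtained by training in \cite{LiuShen} cannot agree with a sphere or an ellipsoid on any open patch, and adding neurons or layers does not change this.

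\section{Proofs}\label{sec:proofs}
All the theorems rest on two properties of the pairs $(S_P,V_P)$ for tanh and $(S_U,V_U)$ for softplus. We write $(S_\tau,V_\tau)$ for a pair of either kind. In both cases there are at most countably many pairs, and the subspaces $V_\tau$ do not depend on the biases.
\begin{itemize}
\item[(C1)] Each $S_\tau$ is a common zero set of analytic functions on $\R^d$, and $S_\tau+V_\tau\subset B$.
\item[(C2)] If $\gamma$ is an algebraic arc in $B$ through $p$, then $p\in S_\tau$ and $\gamma\subset p+V_\tau$ for some $\tau$.
\end{itemize}
We prove these in the first three subsections, without assuming $f\not\equiv0$.

\subsection{Two lemmas on algebraic independence}
Fix an open interval, and work in the field of fractions of the real analytic functions on it. Let $F_0$ be the subfield of elements algebraic over $\R(t)$. For a list $h_1,\dots,h_N$ of analytic functions, put $F_j=F_{j-1}(h_j,e^{h_j})$. The list is \emph{admissible} if each member is assigned one of two types:
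\begin{itemize}
\item \emph{exponential type}: $h_j$ is algebraic over $F_{j-1}$, and we put $\theta_j=e^{h_j}$;
\item \emph{logarithmic type}: $e^{h_j}$ is algebraic over $F_{j-1}$, and we put $\theta_j=h_j$.
\end{itemize}
Call $h_j$ \emph{old} if $h_j\in\R+\Q h_1+\dots+\Q h_{j-1}$, and \emph{new} otherwise. By induction, each $h_j$ is a constant plus a rational combination of the new members among $h_1,\dots,h_j$.

\begin{lemma}\label{lem:tower}
In an admissible list, for every $j\ge0$, the functions $\theta_i$ with $i>j$ and $h_i$ new are algebraically independent over $F_j$.
\end{lemma}
\begin{proof}
If $h_i$ is old, then $h_i$ and a positive integer power of $e^{h_i}$ lie in $F_{i-1}$. If $h_i$ is new, then $F_i$ is algebraic over $F_{i-1}(\theta_i)$. Hence, for every $j$,
\begin{equation}\label{eq:alg}
F_j\text{ is algebraic over }F_0(\theta_i: i\le j,\ h_i\text{ new}).
\end{equation}
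Let $m$ be the number of new members; we may assume $m\ge1$. No nontrivial rational combination of them is constant. By (T1), $F_N$ has transcendence degree at least $m+1$ over $\R$, and so at least $m$ over $F_0$. By \eqref{eq:alg} with $j=N$, the $m$ functions $\theta_i$ of the new members are algebraically independent over $F_0$. The assertion for general $j$ follows from this and \eqref{eq:alg}.
\end{proof}

Let $\Omega=(0,\infty)^r$, which is a point if $r=0$. A \emph{Nash function} is a real analytic function on $\Omega$ that is algebraic over the field of rational functions in the coordinates. Nash functions form a ring, and rational powers of positive Nash functions are Nash.

\begin{lemma}\label{lem:nash}
Let $X_1(t),\dots,X_r(t)$ be positive analytic functions that are algebraically independent over $\R$, and let $\varphi$ be a Nash function.\\
a) If $\varphi(X(t))\equiv0$, then $\varphi\equiv0$ on $\Omega$.\\
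b) If $\varphi$ depends only on its first $k$ arguments, then $\varphi(X(t))$ is algebraic over $\R(X_1(t),\dots,X_k(t))$.
\end{lemma}
\begin{proof}
Take a nontrivial equation $\sum_iq_i\varphi^i=0$ with polynomial coefficients $q_i$, of least degree in $\varphi$.

a) Suppose $\varphi\not\equiv0$. The analytic functions on $\Omega$ form an integral domain, so minimality gives $q_0\ne0$. But $q_0(X(t))\equiv0$, a contradiction.

b) Expand the equation in monomials in the last $r-k$ arguments. Each coefficient vanishes separately, which gives a nontrivial equation in the first $k$ arguments only. By algebraic independence it remains nontrivial after substituting $X(t)$.
\end{proof}

\subsection{Proof of (C1) and (C2) for tanh}

\textbf{(C1).} The set $S_P$ is defined by analytic equations. Let $x\in S_P$ and $v\in V_P$. We show by induction that
\[
z^l(x+v)-z^l(x)\in P^l\qquad(1\le l\le L+1).
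\]
For $l=1$ this is the definition of $V_P$. Suppose it holds for some $l\le L$, and write $\pi=\pi_{P^l}$. Then $z^l(x+v)$ and $z^l(x)$ agree in the coordinates discarded by $\pi$, and both $\pi z^l(x)$ and $\pi z^l(x+v)$ lie in $P^l$. Since $\tanh$ is odd, it maps $P^l$ into itself. Therefore
\[
y^l(x+v)-y^l(x)=\tanh(\pi z^l(x+v))-\tanh(\pi z^l(x))\in P^l,
\]
and \eqref{eq:chain} gives the claim for $l+1$. For $l=L+1$ the claim says $f(x+v)=f(x)=0$.

\begin{lemma}\label{lem:indep}
Let $\gamma$ be an algebraic arc. Let $g_1,\dots,g_m$ be nonconstant functions of the form $z^l_i\circ\gamma$ with $l\le L$, no two of which are equal or opposite. Then $1,\tanh g_1,\dots,\tanh g_m$ are linearly independent over $\R$.
\end{lemma}
\begin{proof}
List all functions $z^l_i\circ\gamma$ layer by layer. Those of the first layer lie in $F_0$, and $\tanh z$ is rational in $e^z$. So the list is admissible, with every member of exponential type. Let $\xi=(\xi_1,\dots,\xi_r)$ be its new members. By Lemma \ref{lem:tower}, the functions $e^{\xi_k}$ are algebraically independent.

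We have $g_i=\ell_i(\xi)$ for affine functions $\ell_i$ with rational linear parts. These are nonconstant, and no two are equal or opposite. Suppose $c_0+\sum_ic_i\tanh g_i=0$. The function $c_0+\sum_ic_i\tanh\ell_i(\log X)$ of $X\in\Omega$ is Nash and vanishes at $X=e^{\xi(t)}$ for all $t$. By Lemma \ref{lem:nash} it vanishes on $\Omega$. So $c_0+\sum_ic_i\tanh\ell_i=0$ on $\R^r$, and all coefficients are zero by (T2).
\end{proof}

\textbf{(C2).} Let $\gamma$ be an algebraic arc in $B$ through $p$. In layer $l$, divide the neurons for which $z^l_i\circ\gamma$ is nonconstant into classes, according to equality of these functions up to sign. For a class $C$, write $z^l_i\circ\gamma=\varepsilon_ig_C$ for $i\in C$, with $\varepsilon_i=\pm1$. Let $e_C$ be the vector with entries $\varepsilon_i$ on $C$ and $0$ elsewhere. Let $P^l$ be the pattern spanned by the vectors $e_C$ of layer $l$. Then
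\begin{equation}\label{eq:tied}
\pi_{P^l}z^l(p)\in P^l,\qquad z^l(\gamma(t))-z^l(p)\in P^l.
\end{equation}
The second relation also holds for $l=L+1$, because $\gamma$ lies in $B$. Summing over the classes of layer $l$, we have
\[
z^{l+1}\circ\gamma=\text{const}+\sum_C(\tanh g_C)\,W^{l+1}e_C.
\]
Apply a linear functional $\lambda$ that vanishes on $P^{l+1}$. The left side becomes constant by \eqref{eq:tied}, so Lemma \ref{lem:indep} gives $\lambda(W^{l+1}e_C)=0$ for every $C$. Hence $W^{l+1}P^l\subset P^{l+1}$, and $P$ is a chain. Finally, \eqref{eq:tied} gives $p\in S_P$ and, with $l=1$, $\gamma\subset p+V_P$. \qed

\subsection{Proof of (C1) and (C2) for softplus}\label{sec:softproof}
By \eqref{eq:net}, $h(x)\in G$ and
\begin{equation}\label{eq:Lh}
\Lambda h(x)=(W^1x+b^1,\ b^2,\ \dots,\ b^L,\ f(x)-c).
\end{equation}
Let $\Lambda_0$ consist of the first $n$ components of $\Lambda$. The restriction $\Lambda_0:G\to\R^n$ is an analytic diffeomorphism. Its inverse $\Psi$ sends $(\beta^1,\dots,\beta^L)$ to the result of the forward pass $\zeta^1=\beta^1$, $\eta^l=\sigma(\zeta^l)$, $\zeta^{l+1}=W^{l+1}\eta^l+\beta^{l+1}$. In particular, $\Lambda$ is an immersion on $G$.

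\medskip
\textbf{(C1).} For $u\in U$ put $g(x,u)=\Psi(\Lambda_0(h(x)+u))$. This map is analytic on $\R^d\times U$. We claim that a point $x\in B$ lies in $S_U$ if and only if
\begin{equation}\label{eq:SU}
g(x,u)\in h(x)+U\quad\text{and}\quad\Lambda g(x,u)=\Lambda h(x)+\Lambda u\qquad\text{for all }u\in U.
\end{equation}

Let $x\in S_U$, and let $G'$ be a submanifold as in the definition of $S_U$. Then $\Lambda$ immerses $G'$ into the affine space $\Lambda h(x)+\Lambda U$, which has the same dimension. So the image is open in that space. For small $u\in U$ there is therefore $g'\in G'$ with $\Lambda g'=\Lambda h(x)+\Lambda u$, and $g'=\Psi(\Lambda_0g')=g(x,u)$. Thus \eqref{eq:SU} holds for small $u$, and by analyticity for all $u$.

Conversely, assume \eqref{eq:SU}, and let $U'$ be a complement of $U\cap\ker\Lambda$ in $U$. The map $u\mapsto g(x,u)$ sends $U'$ into $G\cap(h(x)+U)$ and sends $0$ to $h(x)$. It is an embedding, since its composition with $\Lambda$ is affine and injective. As $\dim U'=\dim\Lambda U$, we get $x\in S_U$.

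The claim shows that $S_U$ is a common zero set of analytic functions. Now let $x\in S_U$ and $v\in V_U$, and choose $u\in U$ with $\Lambda u=(W^1v,0,\dots,0)$. By \eqref{eq:Lh}, $\Lambda_0(h(x)+u)=\Lambda_0h(x+v)$, so $g(x,u)=h(x+v)$. The last component of the equation in \eqref{eq:SU} then gives $f(x+v)=f(x)=0$.

\medskip
\textbf{(C2).} Let $\gamma$ be an algebraic arc in $B$ through $p$. Let $h_1,\dots,h_{2n}$ be the coordinates of $h\circ\gamma$, in the order $z^1,y^1,\dots,z^L,y^L$. Give the $z$-members exponential type and the $y$-members logarithmic type. This list is admissible, by \eqref{eq:net} and the identity $e^{\sigma(z)}=1+e^z$.

Let $\xi_1,\dots,\xi_r$ be the new $z$-members and $Y_1,\dots,Y_s$ the new $y$-members, each in order of appearance. Put $X_k(t)=e^{\xi_k(t)}$. By Lemma \ref{lem:tower}, the $r+s$ functions $X_k,Y_i$ are algebraically independent over $F_0$. There is a rational matrix $A$ with $r+s$ columns such that
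\[
h\circ\gamma=\text{const}+A\,(\xi_1,\dots,\xi_r,Y_1,\dots,Y_s)^T.
\]
Let $U$ be the real column space of $A$. It is rational, $\dim U\le r+s$, and $h(\gamma(t))-h(p)\in U$. Applying $\Lambda$ and using \eqref{eq:Lh} gives $\gamma\subset p+V_U$. It remains to prove $p\in S_U$, which follows from the next two steps.

\emph{Step 1: $G\cap(h(p)+U)$ contains an $r$-dimensional submanifold through $h(p)$.} We define positive Nash functions $\varphi_j$ on $\Omega$, with $e^{h_j}=\varphi_j(X(t))$, by recursion on $j$.
\begin{itemize}
\item If $h_j$ is the new member $\xi_k$, let $\varphi_j$ be the $k$th coordinate function.
\item If $h_j$ is an old $z$-member, write $h_j=\kappa+\sum_{i<j}q_ih_i$ with $\kappa\in\R$ and $q_i\in\Q$, and let $\varphi_j=e^\kappa\prod_{i<j}\varphi_i^{q_i}$.
\item If $h_j$ is a $y$-member and $h_i$ is the pre-activation of the same neuron, let $\varphi_j=1+\varphi_i$.
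\end{itemize}
Put $\Phi=(\log\varphi_1,\dots,\log\varphi_{2n})$. By the third rule, $\Phi$ maps $\Omega$ into $G$. By the first rule, $\Phi$ is an embedding. Its image contains $h(p)$, since $\Phi(X(t))=h(\gamma(t))$.

Let $m$ be an integer vector orthogonal to $U$. The Nash function $\prod_j\varphi_j^{m_j}-e^{m\cdot h(p)}$ vanishes along $X(t)$, and hence on $\Omega$ by Lemma \ref{lem:nash}. So $m\cdot(\Phi-h(p))\equiv0$. Such vectors $m$ span $U^\perp$, and therefore $\Phi(\Omega)\subset h(p)+U$.

\emph{Step 2: $\dim\Lambda U\le r$.} Every $h_j$ lies in $F_0+\R Y_1+\dots+\R Y_s$. This follows by induction on $j$, using \eqref{eq:net} for the $z$-members and the rational relation for the old $y$-members. So
\[
h\circ\gamma=\alpha+Y_1u_1+\dots+Y_su_s,\qquad\alpha\in F_0^{2n},\quad u_i\in\R^{2n}.
\]
The $Y_i$ are linearly independent over $\R$ modulo $F_0$. Hence, in the coordinate occupied by $Y_k$, the vector $u_i$ has entry $\delta_{ik}$, and so $u_1,\dots,u_s$ are linearly independent. For the same reason, a real linear functional $\lambda$ with $\lambda(h\circ\gamma)\in F_0$ vanishes on every $u_i$. This applies to the functionals that vanish on $U$. By \eqref{eq:Lh} and $f\circ\gamma=0$, it also applies to the components of $\Lambda$. Thus all $u_i$ lie in $U\cap\ker\Lambda$, and $\dim\Lambda U\le(r+s)-s=r$. \qed

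\subsection{Proof of Theorem \ref{thm:arc}}
Part a) follows from (C2) and (C1), since $\gamma\subset p+V_\tau\subset B$. For part b) we use the following lemma.

\begin{lemma}\label{lem:pairs}
Let $V\subset\R^d$ be a linear subspace.\\
a) $p+V\subset B$ if and only if $p\in S_\tau$ and $V\subset V_\tau$ for some $\tau$.\\
b) For a piece $M$, we have $V\subset V_M$ if and only if $M\subset S_\tau$ and $V\subset V_\tau$ for some $\tau$.
\end{lemma}
\begin{proof}
Both ``if'' parts follow from (C1).

a) Let $p+V\subset B$. Applying (C2) to the arcs $p+tv$, $v\in V$, shows that $V$ is covered by the subspaces $V_\tau$ with $p\in S_\tau$. A finite-dimensional real vector space is not a countable union of proper subspaces, so one of them contains $V$.

b) By (C1), each $S_\tau$ that does not contain $M$ meets it in a closed nowhere dense set. By Baire's theorem, some $p\in M$ lies in none of these sets. Apply a) at $p$.
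\end{proof}

Fix the weights. Let $\mathcal V$ be the set of linear subspaces $V$ such that, for some biases and some $p$, the set $p+V$ is a maximal affine subspace contained in $B$. By Lemma \ref{lem:pairs}, (C1) and maximality, each such $V$ equals some $V_\tau$. So $\mathcal V$ is countable. Identify a subspace with its orthogonal projection matrix. The function $f$ is definable in the real exponential field, jointly in $x$ and the biases, and the description of $\mathcal V$ is first-order. By (T3), $\mathcal V$ is finite. \qed

\subsection{Proof of Theorem \ref{thm:cyl}}
For $V\in\mathcal V$, the set $C_V=\{x: x+V\subset B\}$ is the common zero set of the analytic functions $f(\,\cdot+v)$, $v\in V$. Let $\Sigma$ be the union of the sets $M\cap C_V$ for which $M\not\subset C_V$. This union is finite, so $\Sigma$ is closed and nowhere dense in $M$.

Let $p\in M\setminus\Sigma$. Any affine subspace of $B$ through $p$ lies in a maximal one, $p+V$ with $V\in\mathcal V$. Then $p\in C_V$, so $M\subset C_V$, and hence $V\subset V_M$. Thus every affine subspace of $B$ through $p$ lies in $p+V_M$. By Theorem \ref{thm:arc} a), so does every algebraic arc in $B$ through $p$.

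The set where $\dim N_x=\nu(M)$ is open and nonempty, because the shape operator has maximal rank there. Choose $p$ in this set and outside $\Sigma$. By (G1) and the analyticity of $f$, we have $p+N_p\subset B$. So $N_p\subset V_M$, which gives $\nu(M)\le\dim V_M$. The reverse inequality is \eqref{eq:easy}. \qed

\subsection{Proof of Theorem \ref{thm:shallow}}
Each set $\{z^1_i=\pm z^1_j\}$ with $i\ne j$ is a hyperplane or is empty. If none of them contains $M$, choose $p\in M$ outside all of them. Let $v\in V_M$ and $J=\{i:w_i\cdot v\ne0\}$. The affine functions $\ell_i(t)=z^1_i(p)+t\,w_i\cdot v$, $i\in J$, are nonconstant, and no two are equal or opposite. Since $f(p+tv)\equiv0$, the sum $\sum_{i\in J}a_i\sigma(\ell_i)$ is constant.

For tanh, (T2) gives $J=\emptyset$. For softplus, differentiation shows that $\sum_{i\in J}a_i(w_i\cdot v)\tanh(\ell_i/2)$ is constant, and (T2) again gives $J=\emptyset$. So $V_M=\ker W^1$, and Theorem \ref{thm:cyl} gives $\nu(M)=d-\rank W^1$. \qed

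\subsection{Proofs of Theorems \ref{thm:tanh} and \ref{thm:soft}}
Part a) is Lemma \ref{lem:pairs} a).

By analyticity, $B$ has a flat piece if and only if it contains a hyperplane. By a), this happens if and only if some $\tau$ has $S_\tau\ne\emptyset$ and $\dim V_\tau\ge d-1$. Here $\dim V_\tau=d$ is impossible, since (C1) would give $f\equiv0$. This proves b).

By Theorem \ref{thm:cyl}, $\nu(M)\ge k$ if and only if $V_M$ contains a $k$-dimensional subspace. Part c) now follows from Lemma \ref{lem:pairs} b). \qed

\subsection{Proof of Theorem \ref{thm:rank}}
It suffices to prove the statement about arcs. Applied to lines, it gives $V_M=\ker W^1$, and the rest follows from Theorem \ref{thm:cyl}.

\medskip
\textbf{Tanh.} A nonzero pattern contains a nonzero vector with entries $0,\pm1$. So for non-cancelling weights, \eqref{eq:chain} forces successively $P^L=0,\dots,P^1=0$. The only chain therefore has $V_P=\ker W^1$, and (C2) applies.

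\medskip
\textbf{Softplus.} Let $\gamma$ be an algebraic arc in $B$. We keep the notation of the proof of (C2) in subsection \ref{sec:softproof}.

\begin{lemma}\label{lem:integer}
If $\eta=y^l\circ\gamma$ is not constant, then there is a nonzero $m\in\Z^{d_l}$ that is orthogonal to every $u\in\R^{d_l}$ for which $u\cdot\eta$ is constant.
\end{lemma}
\begin{proof}
Let $\psi_1,\dots,\psi_{d_l}$ be the functions $\varphi_j$ attached to the entries $\eta_1,\dots,\eta_{d_l}$ of $\eta$. They are all greater than $1$ on $\Omega$, and they are not all constant. Let $k$ be the largest index such that one of them, say $\psi_1$, depends on the $k$th argument. Let $j$ be the position of $\xi_k$ in the list, and put
\[
H=\R+\Q h_1+\dots+\Q h_j\subset F_j.
\]

We first show that $\eta_1\notin H$. Otherwise, Lemma \ref{lem:nash} a) gives $\psi_1=e^\kappa\prod_{i\le j}\varphi_i^{q_i}$ on $\Omega$, with $\kappa\in\R$ and $q_i\in\Q$. By construction, $\varphi_j$ is the $k$th coordinate, and the $\varphi_i$ with $i<j$ depend only on the first $k-1$ coordinates. As $\psi_1$ depends on the $k$th coordinate, $q_j\ne0$. Then $\psi_1$ has infimum $0$ on $\Omega$, which contradicts $\psi_1>1$.

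By the choice of $k$ and Lemma \ref{lem:nash} b), every $e^{\eta_i}$ is algebraic over $F_j$. So the list $h_1,\dots,h_j,\eta_1,\dots,\eta_{d_l}$ is admissible, with the $\eta_i$ of logarithmic type. Let $J$ be the set of indices $i$ for which $\eta_i$ is new in this list. We have just shown that $1\in J$. We can write
\[
\eta=\beta+\sum_{i\in J}\eta_i\,m^{(i)},\qquad\beta\in H^{d_l},\quad m^{(i)}\in\Q^{d_l},
\]
where the first entry of $m^{(1)}$ is $1$. If $u\cdot\eta$ is constant, then $\sum_{i\in J}(u\cdot m^{(i)})\eta_i\in F_j$. By Lemma \ref{lem:tower}, the $\eta_i$ with $i\in J$ are algebraically independent over $F_j$, so $u\cdot m^{(1)}=0$. Clearing the denominators of $m^{(1)}$ gives $m$.
\end{proof}

The function $z^{L+1}\circ\gamma$ is constant. Suppose that $z^{l+1}\circ\gamma$ is constant for some $l\ge1$. If $y^l\circ\gamma$ were not constant, Lemma \ref{lem:integer}, applied to the rows of $W^{l+1}$, would give a nonzero integer vector $m$ with $W^{l+1}m=0$. This is excluded. So $y^l\circ\gamma$ is constant, and so is $z^l\circ\gamma$, because $\sigma$ is injective. By descending induction, $W^1\gamma$ is constant. \qed

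\subsection{Proof of Theorem \ref{thm:const}}
\textbf{a)} After permuting coordinates, an open part of $M$ is the graph $x_d=g(x')$ of an analytic function on a ball in $\R^{d-1}$. Let $Q=\sum_iQ_i(x')x_d^i$ be a nonzero polynomial that vanishes on $M$. Choose a point $p=(p',g(p'))$ outside $\Sigma$ such that some $Q_i(p')\ne0$. For $u\in\R^{d-1}$ and small $t$, the curve $t\mapsto(p'+tu,\ g(p'+tu))$ is an algebraic arc, because $Q(p'+tu,x_d)$ is a nonzero polynomial in $t$ and $x_d$. By Theorem \ref{thm:cyl}, it lies in $p+V_M$. The velocities of these curves at $t=0$ fill $T_pM$. Hence $\dim V_M=d-1$, and $M$ is flat.

\medskip
\textbf{b)} Suppose that the constant curvature $\kappa$ is nonzero. If $d=2$, then $M$ lies on a circle. If $d=3$, then $M$ is closed and hence complete, so it is a sphere by (G2). If $d\ge4$, the Gauss equation gives $k_ik_j=\kappa$ for the principal curvatures, whenever $i\ne j$. There are at least three of them, so they are all equal and nonzero. Thus $M$ is totally umbilic and lies on a sphere. In every case, a nonzero polynomial vanishes on a non-flat piece, which contradicts a).

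So $\kappa=0$. For $d\ge3$, the equations $k_ik_j=0$ leave at most one nonzero principal curvature at each point. Hence $\dim V_M=\nu(M)\ge d-2$ by Theorem \ref{thm:cyl}. For $d=2$ this inequality is trivial. \qed

\section{Conclusion and future work}
For sigmoid, tanh and softplus networks of any depth, we have replaced the sufficient conditions of \cite{LiuShen} for flat or developable decision boundaries by necessary and sufficient ones. Every developable piece is part of a cylinder. Its straight directions come either from the kernel of the first layer or from exact cancellations between neurons, and the latter require weights in an explicit null set. The same method excludes non-flat algebraic pieces and smooth boundaries of nonzero constant curvature.

Several questions remain. Our softplus criterion ranges over countably many rational subspaces, and we have no bound on the size of the integers needed to describe them. In 3D input space, we have excluded nonzero constant Gaussian curvature only for pieces that are closed subsets. It would also be interesting to know whether Theorem \ref{thm:cyl} holds for activations such as GELU and SiLU.

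\end{document}
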